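\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{\bf Solving second-order conic systems with\\ nearly optimal precision on every input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
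\maketitle

\begin{quote}
{\small {\bf Abstract.} We give a floating-point interior-point method
for homogeneous second-order conic feasibility problems. Its precision
is governed by a componentwise measure of the data and need not grow
with Renegar's condition number. For a fixed output accuracy, and on
every well-posed input, it uses at most $\Oh(\log N)$ more digits than
any reliable algorithm needs on that same input, where $N$ is the
dimension. This improves a theorem of Cucker, Pe\~na and Roshchina.}
\end{quote}

\section{Introduction}\label{s:intro}

Interior-point methods are the standard tool for second-order conic
programming, and they are run in floating-point arithmetic. This paper
determines, input by input, how many digits that arithmetic has to
carry.

Let $\LL_p=\{(x_0,\bar x)\in\R\times\R^p: x_0\ge\|\bar x\|\}$ be the
Lorentz cone and let $K=\LL_{n_1}\times\dots\times\LL_{n_r}\subset\R^n$.
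We allow $n_l=0$, so polyhedral systems are included. Given
$A\in\R^{m\times n}$, the task is to tell which of
$$
 Ax=0,\quad x\succ_K0\quad({\rm P})
 \qquad\qquad
 A\T y\prec_K0\quad({\rm D})
$$
is solvable, and to produce a solution. For (P) the solution is required
up to a relative error $\gamma$. Let $\rho_P(A)$ and $\rho_D(A)$ be the
distances, in the operator norm, from $A$ to the matrices for which (P),
respectively (D), has no solution. Renegar's condition
number~\cite{Renegar} is
$$
 C(A)=\frac{\|A\|}{\max\{\rho_P(A),\rho_D(A)\}},
$$
and $A$ is well-posed if $C(A)<\infty$. Put $N=m+n$. Cucker, Pe\~na and
Roshchina~\cite[Theorem~1]{CPR} solve the problem in
$\Oh(\sqrt r\log(rC(A)/\gamma))$ iterations, the term $\gamma$ being
absent in case (D). Their finest round-off unit is of order
\begin{equation}\label{eq:CPR}
 \frac{\gamma^{7/2}}{N^{5/2}\,r^{8}\,C(A)^{7/2}}\quad\text{in case (P)},
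 \qquad
 \frac{1}{N^{5/2}\,r^{11.5}\,C(A)^{7/2}}\quad\text{in case (D)}.
\end{equation}

Rounding perturbs each entry of $A$ in proportion to its own size, and
$C(A)$ does not take this into account. For $0\le\eps<1$ we therefore
consider the box
$$
 \UU_\eps=\{A'\in\R^{m\times n}:
 |a'_{ij}-a_{ij}|\le\eps|a_{ij}|\text{ for all }i,j\}.
$$
Writing $\lambda(s)=\min_l(s_{l0}-\|\bar s_l\|)$ for
$s=(s_1,\dots,s_r)$, we set
$$
 \rho_P^\eps=\min_{A'\in\UU_\eps}\rho_P(A'),\qquad
 \rho_D^\eps=\max_{\|y\|\le1}\,\min_{A'\in\UU_\eps}\lambda({A'}\T y),\qquad
 C_\eps(A)=\frac{\|A\|}{\max\{\rho_P^\eps,\rho_D^\eps\}}.
$$
Thus $C_\eps(A)$ is finite when the whole box is well-posed and primal
feasible, or when a single $y$ solves (D) for the whole box. It is
nondecreasing in $\eps$, and $C(A)/\sqrt2\le C_0(A)\le\sqrt r\,C(A)$.
For well-posed $A$ let
$$
 \eps^*(A)=\sup\{\eps\in[0,1): C_\eps(A)<\infty\}.
$$

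Our main result, Theorem~\ref{th:main}, provides for each $\eps\in[0,1)$
an algorithm that takes $\Oh(\sqrt r\log(NC_\eps(A)))$ iterations and
whose finest round-off unit is of order at least
\begin{equation}\label{eq:ours}
 \frac{\gamma\,\max\{\eps,\,1/C(A)\}}{N^{5/2}\,m^3\,r^{9/2}},
\end{equation}
again without $\gamma$ in case (D). The choice $\eps=0$ lowers the
exponents of $C(A)$ and $\gamma$ in \eqref{eq:CPR} from $7/2$ to $1$ and
removes $\gamma$ from the number of iterations. With $\eps>0$ the
precision is bounded independently of $C(A)$.

Theorem~\ref{th:opt} shows that this is best possible for each input, up
to the dimensional factor. No reliable algorithm can solve the instance
$A$ with a round-off unit above $3\eps^*(A)$, and a variant of our method
attains \eqref{eq:ours} with $\eps=\eps^*(A)$ without knowing this
number.

The gain can be large even if all nonzero entries have the same order of
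magnitude. Take $K=\LL_p^{k+1}$ and the equations $2x_l-x_{l+1}=0$,
$l=1,\dots,k$. For the vector $y$ with blocks $y_l=(2^{1-l},0)$ we have
$\dist(A\T y,K)=2^{1-k}$, so $C(A)\ge2^k$. Hence \eqref{eq:CPR}, or any
other bound by a negative power of $C(A)$, asks for $\Omega(k)$ digits.
But every matrix with the same sign pattern has full row rank and a
solution of (P) with all $\bar x_l=0$. So $\eps^*(A)=1$, and
$\Oh(\log(N/\gamma))$ digits suffice.

The comparison with \cite{CPR} has two limits. First, the bounds for
$\eps=0$ are at least as good as those of \cite{CPR}, up to constants,
whenever $rC(A)\ge N^{6/5}$. Below that threshold they amount to
$\Oh(\log(N/\gamma))$ digits and $\Oh(\sqrt r\log N)$ iterations, but the
terms $m^3$ and $\log N$ may make them the weaker ones. Second,
$C_\eps(A)$ may be much larger than $C(A)$, so a coarser arithmetic may
cost iterations.

Throughout, $i$ indexes rows, $j$ columns and $l$ blocks. The coordinate
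$x_{l0}$ and the corresponding column of $A$ are called \emph{leading}.
The vector $\ee\in\R^n$ has leading coordinates $1$ and all others $0$,
the $e_i$ are the unit vectors of $\R^m$, and $\one$ is a vector of ones.
Absolute values and inequalities between arrays are entrywise. As in
\cite{CPR} we scale $A$ so that $\|A\|_F=1$, whence
$m^{-1/2}\le\|A\|\le1$.

The closest earlier work is \cite{CPR} together with its polyhedral
predecessor \cite{CP}. Other round-off and bit-length analyses of
interior-point methods include \cite{Vera,NB,GPV}. In these the word
length grows with normwise condition or size parameters. Iterative
refinement \cite{GS} takes a limited-precision solver as given. We know
of no earlier interior-point method whose precision is bounded in terms
of a componentwise distance.

Several of our ingredients have precedents. Componentwise perturbation
theory goes back to Oettli and Prager \cite{OP}, common solutions of
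interval inequalities appear in \cite{RK}, and structured distances to
ill-posedness of conic systems were characterized by Pe\~na \cite{Pena}
and Lewis \cite{Lewis}. Our Proposition~\ref{prop:weights} is a conic
analogue, with a weaker constant, of Rump's theorem relating the
componentwise distance to singularity to optimal scaling \cite{Rump}.
Path-following for a barrier plus a quadratic form was used by Khachiyan
and Kalantari \cite{KK}. Our update of row weights resembles value
iteration for monotone homogeneous maps, as in tropical linear
programming \cite{AGG}.

Section~\ref{s:ipm} develops the method in exact arithmetic, with
tolerances built in. Section~\ref{s:fp} states the two theorems and
shows that rounding errors stay within these tolerances.
Section~\ref{s:proof} completes the proofs.

\section{An interior-point method with adaptive row weights}\label{s:ipm}

We use Renegar's description of the distances to infeasibility
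\cite[Theorem~3.5]{Renegar}, in its primal and dual forms.

\begin{proposition}\label{prop:Renegar}
We have
$$
 \rho_P(A)=\min_{\|y\|=1}\dist(A\T y,K),\qquad
 \rho_D(A)=\min\{\|Az\|:z\in K,\ \|z\|=1\}.
$$
Moreover, $\rho_P(A)$ is the radius of the largest ball around $0$
contained in $\{Az:z\in K,\ \|z\|\le1\}$.
\end{proposition}

In particular, $\rho_P(A)>0$ if and only if $A$ has full row rank and (P)
is solvable. For $z\in K$ we have
$\ee\T z/\sqrt r\le\|z\|\le\sqrt2\,\ee\T z$. Also
$\lambda(s)=\min\{s\T z:z\in K,\ \ee\T z=1\}$, so $\lambda$ is
$\sqrt2$-Lipschitz. The minimax theorem gives
$\rho_D^0=\min\{\|Az\|:z\in K,\ \ee\T z=1\}$, and the comparison of
$C_0(A)$ with $C(A)$ stated in the introduction follows.

For $x\succ_K0$ put $d_l=(x_{l0}^2-\|\bar x_l\|^2)^{1/2}$ and let
$f(x)=-\sum_l\ln d_l^2$ be the usual barrier. Its Hessian is $S^2$, where
$S=S(x)$ is block diagonal with blocks
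\begin{equation}\label{eq:S}
 S_l=\frac{\sqrt2}{d_l^2}
 \begin{bmatrix}x_{l0}&-\bar x_l\T\\
 -\bar x_l&d_lI+\frac{\bar x_l\bar x_l\T}{x_{l0}+d_l}\end{bmatrix},
 \qquad
 S_l^{-1}=\frac1{\sqrt2}
 \begin{bmatrix}x_{l0}&\bar x_l\T\\
 \bar x_l&d_lI+\frac{\bar x_l\bar x_l\T}{x_{l0}+d_l}\end{bmatrix}.
\end{equation}
Each $S_l$ is a positive multiple of a Lorentz boost, and its extreme
eigenvalues are $\sqrt2/(x_{l0}\pm\|\bar x_l\|)$. We have $SK=K$,
$Sx=\sqrt2\,\ee$ and $\nabla f(x)=-S^2x$. Consequently:
\begin{itemize}
\item[(S1)] if $\|Sz\|\le1$ then $x\pm z\in K$, and these points are
interior if $\|Sz\|<1$;
\item[(S2)] if $v\pm z\in K$ then $\|Sz\|\le\|Sv\|\le\ip{Sx}{Sv}$;
\item[(S3)] $\|S^{-1}\|\le\|x\|$ and
$\|S_l\|\,\|S_l^{-1}\|\le4x_{l0}^2/d_l^2$.
\end{itemize}
The first inequality of (S2) is $\ip{S(v+z)}{S(v-z)}\ge0$, which holds
because $K$ is self-dual.

The method has three \emph{parameters}: a vector $w>0$ of row weights and
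numbers $\mu>0$, $\delta\ge0$. They define
$$
 W=\diag(w),\qquad
 g_j=\Bigl(\sum_iw_i^2(a_{ij}^2+\delta^2)\Bigr)^{1/2},\qquad G=\diag(g),
$$
$$
 R=\begin{bmatrix}\mu^{-1}WA\\G\end{bmatrix},\qquad
 B=B(x)=\begin{bmatrix}S(x)\\R\end{bmatrix},\qquad
 F(x)=f(x)+\tfrac12\|Rx\|^2 .
$$
We follow the minimizer of $F$ as the parameters change. Because of the
block $G$, the matrix $B$ with normalized columns will have a condition
number bounded independently of $w$. The Hessian of $F$ is $B\T B$, and
we write $\|z\|_x=\|B(x)z\|$. The gradient is given by
\begin{equation}\label{eq:grad}
 \nabla F(x)\T z=\ip{Rx}{Rz}-\ip{Sx}{Sz}.
\end{equation}
So the Newton point $x^+=x-(B\T B)^{-1}\nabla F(x)$ satisfies
$B\T Bx^+=2S^2x$. In other words,
\begin{equation}\label{eq:Newton}
 x^+\text{ minimizes }\|Bz-b_0\|,\qquad b_0=(\sqrt8\,\ee,0,0)\in\R^{n+m+n}.
\end{equation}

\begin{definition}
The \emph{central neighborhood} $\NN_\beta$ consists of the $x\succ_K0$
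with $\|x^+-x\|_x\le\beta$. Equivalently,
$|\nabla F(x)\T z|\le\beta\|z\|_x$ for all $z$.
\end{definition}

\begin{definition}
Let $b_i=(0,e_i,0)$, and let $h_j=\max\{|z_j|:\|Sz\|\le1\}$, which is the
norm of the $j$th column of $S^{-1}$. The \emph{primal} and \emph{dual
scores} of row $i$ at $x$ are
$$
 \sigma_i^P=\min_z\|Bz-b_i\|,\qquad
 \sigma_i^D=w_i\Bigl(\sum_ja_{ij}^2h_j^2\Bigr)^{1/2}.
$$
\end{definition}

A small primal score says that a residual in equation $i$ can be removed
without leaving the cone. A small dual score says that relative errors in
row $i$ have little effect on the dual slack. The aim is to make all
scores of one kind small at the same time. Fix
$$
 \zeta=\frac1{30\sqrt r},\qquad \tau=\frac{\zeta}{72\,r\sqrt m},\qquad
 q=\text{the least power of two with }q\ge\frac{16m^2\sqrt r}{\tau}.
$$
A \emph{schedule} is a sequence with $\mu_0=1$ and
$\mu_{k+1}\in\{\mu_k,\mu_k/2\}$. The algorithm below has a \emph{primal
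run}, with $\sigma_i=\sigma_i^P$ and $\delta_k=2^{-k}$, and a \emph{dual
run}, with $\sigma_i=\sigma_i^D$ and $\delta_k=0$. The dual run is omitted
if a leading column of $A$ is zero, since (D) then has no solution.

\begin{quote}
{\bf Algorithm IP}

Set $w:=\one$. In round $k=0,1,2,\dots$ do the following.
\begin{description}
\item[(i)] Take any $x\in\NN_{1/5}$ for the parameters $(w,\mu_k,\delta_k)$.
\item[(ii)] \emph{Mark} a set of rows that contains all rows with
$\sigma_i\le\tau$ and no row with $\sigma_i>3\tau$.
\item[(iii)] If every row has been marked in at least one of the rounds
$0,\dots,k$, then {\tt HALT}.
\item[(iv)] For each row $i$ marked in this round, halve $w_i$ (primal
run) or double $w_i$ (dual run).
\end{description}
\end{quote}

Three lemmas describe its behavior. The first will let us carry out step
(i) with $\Oh(\sqrt r)$ inexact Newton steps. Put
$T=\lceil250\sqrt r\rceil$.

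\begin{lemma}\label{lem:central}
\begin{itemize}
\item[\rm(a)] If $x\in\NN_\beta$, $\beta\le1/5$ and
$\|x'-x\|_x\le1/100$, then $x'\in\NN_{\beta+1/50}$.
\item[\rm(b)] If $x\in\NN_{1/5}$ and $\|x'-x^+\|_x\le1/100$, then
$x'\in\NN_{1/10}$.
\item[\rm(c)] If $x\in\NN_{1/10}$ and each of $w_1,\dots,w_m,\mu,\delta$
is multiplied by a factor between $(1+1/T)^{-1}$ and $1+1/T$, then
$x\in\NN_{1/7}$ for the new parameters.
\end{itemize}
\end{lemma}

The second says that a score that has once been small stays small. This
justifies the halting rule.

\begin{lemma}\label{lem:persist}
In the round in which a run halts, $\sigma_i\le\zeta/\sqrt m$ for all $i$.
\end{lemma}

The third bounds the number of rounds.

\begin{lemma}\label{lem:progress}
Let $A$ be well-posed. Consider the primal run if $\rho_P(A)>0$ and the
dual run if $\rho_D(A)>0$.
\begin{itemize}
\item[\rm(a)] If the run reaches a round $k$ with $\mu_k\le1/(qC(A))$, it
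halts in that round.
\item[\rm(b)] If $0<\eps<1$, $C_\eps(A)<\infty$ and $\mu_{k_0}\le\eps/q$,
then the run halts by round $k_0+\Oh(\log(NC_\eps(A)))$.
\end{itemize}
\end{lemma}

After some preparation in \S\ref{s:basic}, we prove
Lemmas~\ref{lem:central} and~\ref{lem:persist} in \S\ref{s:pf12} and
Lemma~\ref{lem:progress} in \S\ref{s:pf3}. In \S\ref{s:size} we give a
bound on $C_\eps(A)$ that is needed only for Theorem~\ref{th:opt}.

\subsection{Some basic estimates}\label{s:basic}

Let $B_j$ be the $j$th column of $B$, and put
$$
 \bar\mu=\min\{\mu,1\},\qquad \kappa=36\,r\sqrt N/\bar\mu .
$$

\begin{lemma}\label{lem:basic}
Let $x\in\NN_{1/5}$. Then
\begin{itemize}
\item[\rm(a)] $\|Rx\|\le2\sqrt r$ and $\|Bx\|\le3\sqrt r$;
\item[\rm(b)] $\|Sz\|\le3\sqrt r\,\|Rz\|$ for all $z\in K$;
\item[\rm(c)] $x_{l0}^2/d_l^2\le9r/\bar\mu$ for all $l$, and
$\sum_j\|B_j\|\,|z_j|\le\kappa\|Bz\|$ for all $z\in\R^n$.
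\end{itemize}
\end{lemma}

\begin{proof}
Taking $z=x$ in \eqref{eq:grad} gives
$\|Rx\|^2-2r\le\frac15(\|Rx\|+\sqrt{2r})$. Thus
$\|Rx\|\le\sqrt{2r}+\frac15$, which proves (a). For $z\in K$, (S2) and
\eqref{eq:grad} give
$$
 \|Sz\|\le\ip{Sx}{Sz}\le2\sqrt r\,\|Rz\|+\tfrac15(\|Sz\|+\|Rz\|),
$$
which proves (b).

The $j$th column of $R$ has norm at most $2g_j/\bar\mu$. Let $z\in K$ be
the vector whose only nonzero coordinate is $z_{l0}=x_{l0}$. Then
$\|Rz\|\le2\|Gx\|/\bar\mu\le4\sqrt r/\bar\mu$, while
$\|Sz\|\ge\sqrt2\,x_{l0}^2/d_l^2$ by \eqref{eq:S}. So (b) yields the first
claim of (c). Using (S3) we obtain, for every $z$,
$$
 \sum_j\|B_j\|^2z_j^2
 \le\sum_l\|S_l\|^2\|z_l\|^2+\frac4{\bar\mu^2}\|Gz\|^2
 \le\Bigl(\frac{36r}{\bar\mu}\Bigr)^2\|Bz\|^2 .
$$
The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

The primal score is comparable to a quantity that does not involve $x$,
namely
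$$
 \pi_i=\max_{\pm}\ \inf_{z\in K}\|Rz\mp(e_i,0)\|.
$$

\begin{lemma}\label{lem:pi}
If $x\in\NN_{1/5}$ then $\pi_i\le3\sqrt r\,\sigma_i^P$ and
$\sigma_i^P\le4\sqrt r\,\pi_i$.
\end{lemma}

\begin{proof}
Let $z$ attain $\sigma=\sigma_i^P$. Then $\|Sz\|\le\sigma$, so
$\sigma x\pm z\in K$ by (S1). Also
$\|R(\sigma x\pm z)\mp(e_i,0)\|\le(2\sqrt r+1)\sigma$.

Conversely, let $z^\pm\in K$ satisfy $\|Rz^\pm\mp(e_i,0)\|\le\pi$. Put
$z=(z^+-z^-)/2$ and $v=(z^++z^-)/2$. Then $\|Rz-(e_i,0)\|\le\pi$ and
$\|Rv\|\le\pi$. By (S2) and Lemma~\ref{lem:basic}(b),
$\|Sz\|\le\|Sv\|\le3\sqrt r\,\pi$. Hence
$\sigma_i^P\le(3\sqrt r+1)\pi$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:central} and~\ref{lem:persist}}
\label{s:pf12}

\begin{proof}[Proof of Lemma~\ref{lem:central}]
The function $F$ is self-concordant. We use the following standard
consequence \cite[\S4.1]{Nesterov}. If $t=\|x'-x\|_x<1$, then
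$x'\succ_K0$, and for all $z$ we have $\|z\|_{x'}\ge(1-t)\|z\|_x$ and
$$
 \bigl|\bigl(\nabla F(x')-\nabla F(x)-B\T B(x'-x)\bigr)\T z\bigr|
 \le\frac{t^2}{1-t}\|z\|_x .
$$
Since $\nabla F(x)+B\T B(x'-x)=B\T B(x'-x^+)$, it follows that
$x'\in\NN_{\beta'}$ with
$$
 \beta'=\frac1{1-t}\Bigl(\|x'-x^+\|_x+\frac{t^2}{1-t}\Bigr).
$$
In (a) we have $t\le0.01$ and $\|x'-x^+\|_x\le\beta+0.01$, so
$\beta'\le\beta+0.02$. In (b) we have $t\le0.21$, so $\beta'\le0.084$.

In (c) the new matrix is $R'=DR$ with $D$ diagonal, and
$\|D^2-I\|\le(1+1/T)^4-1\le1/(50\sqrt r)$. By \eqref{eq:grad} and
Lemma~\ref{lem:basic}(a), the new function $F'$ satisfies
$$
 |\nabla F'(x)\T z|\le(0.1+0.04)\|Bz\|
 \le\frac{0.14}{\sqrt{0.98}}\|B'z\|\le\frac17\|B'z\|.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
Fix a row $i$. Unprimed symbols refer to the last round in which it was
marked, and primed symbols to the halting round. Then $\sigma_i\le3\tau$,
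and $w_i$ has changed at most once since. It suffices to show that
$\sigma_i'\le24r\sigma_i$.

\emph{Primal run.} The substitution $z=\mu v/w_i$ gives
$$
 \pi_i^2=\max_\pm\inf_{v\in K}\sum_{p=1}^m\frac{w_p^2}{w_i^2}
 \Bigl((Av\mp e_i)_p^2+\mu^2\sum_j(a_{pj}^2+\delta^2)v_j^2\Bigr).
$$
We have $w'\le w$, $w_i'\ge w_i/2$, $\mu'\le\mu$ and $\delta'\le\delta$.
Therefore $\pi_i'\le2\pi_i$, and Lemma~\ref{lem:pi} gives
$\sigma_i'\le24r\sigma_i$.

\emph{Dual run.} Here $w'\ge w$, $w_i'\le2w_i$, $\mu'\le\mu$ and
$\delta'=\delta=0$. So $\|Rz\|\le\|R'z\|$ for all $z$. If $\|S'z\|\le1$
then $x'\pm z\in K$, and (S2) and Lemma~\ref{lem:basic} give
$$
 \|Sz\|\le\|Sx'\|\le3\sqrt r\,\|Rx'\|\le3\sqrt r\,\|R'x'\|\le6r .
$$
Hence $h_j'\le6rh_j$ for all $j$, and $\sigma_i'\le12r\sigma_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:progress}}\label{s:pf3}

The main point is that primal feasibility of an entire box is witnessed,
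up to a factor $2m^2$, by one choice of row weights.

\begin{proposition}\label{prop:weights}
Let $E\in\R^{m\times n}$ have positive entries, and suppose that
$\rho_P(A+\Delta)>0$ whenever $|\Delta|\le E$. Then there are $w^*>0$ and
$z^{i,\pm}\in K$ such that
$$
 Az^{i,\pm}=\pm e_i,\qquad (w^*)\T E\,|z^{i,\pm}|\le2m^2w_i^*
 \qquad(i=1,\dots,m).
$$
\end{proposition}

\begin{proof}
For $w$ in the standard simplex of $\R^m$ define
$$
 \psi_w(b)=\min\{w\T E|z|:z\in K,\ Az=b\},\qquad
 \Psi_i(w)=\max\{\psi_w(e_i),\psi_w(-e_i)\}.
$$
Since $AK=\R^m$ and $E\T w>0$, the function $\psi_w$ is finite, sublinear,
and positive away from $0$. A small change of $w$ multiplies the entries
of $E\T w$ by factors close to $1$, so $\Psi$ is continuous. Brouwer's
theorem, applied to $w\mapsto\Psi(w)/\|\Psi(w)\|_1$, yields $w^*>0$ and
$\Lambda>0$ with $\Psi(w^*)=\Lambda w^*$. We must show that
$\Lambda\le2m^2$. Suppose not.

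Let $y^i$ be a subgradient of $\psi_{w^*}$ at a point $\pm e_i$ where the
maximum defining $\Psi_i(w^*)$ is attained. By sublinearity,
$$
 |y^i_i|=\Lambda w_i^*,\qquad
 (y^i)\T Az\le(w^*)\T E|z|\quad\text{for all }z\in K.
$$
Let $y=\sum_ic_iy^i$, where the $c_i$ are independent and uniform in
$[0,1]$. Conditioning on all coefficients other than $c_i$ shows that the
event $|y_i|<mw_i^*$ has probability at most $2m/\Lambda<1/m$. So for some
choice of the coefficients $|y|\ge mw^*$, and then
$$
 y\T Az\le m\,(w^*)\T E|z|\le|y|\T E|z|\quad\text{for all }z\in K.
$$
Apply the minimax theorem to $(A\T y-v)\T z$, with $z\in K$,
$\ee\T z=1$ and $|v|\le E\T|y|$. It gives such a $v$ with
$v-A\T y\in K$. Put $\Delta_{ij}=-\sign(y_i)E_{ij}v_j/(E\T|y|)_j$. Then
$|\Delta|\le E$ and $(A+\Delta)\T(-y)=v-A\T y\in K$. As $y\ne0$,
Proposition~\ref{prop:Renegar} gives $\rho_P(A+\Delta)=0$, a
contradiction.
\end{proof}

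\begin{proof}[Proof of Lemma~\ref{lem:progress}]
(a) A row that has never been marked has $w_i=1$. We show that its score
is at most $\tau$.

In the primal run $w\le\one$ and $\delta_k\le\mu_k\le1/m$. So
$\|G\|\le\|A\|+\sqrt m\,\delta_k\le2\|A\|$. By
Proposition~\ref{prop:Renegar} there are $z^\pm\in K$ with
$Az^\pm=\pm\mu_ke_i$ and $\|z^\pm\|\le\mu_k/\rho_P(A)$. Hence
$\pi_i\le2\mu_kC(A)$ and $\sigma_i^P\le8\sqrt r/q\le\tau$.

In the dual run $w\ge\one$, so
$\rho_D(A)\|x\|\le\|WAx\|\le2\sqrt r\,\mu_k$. By (S3), $h_j\le\|x\|$.
Hence $\sigma_i^D\le\|A\|\,\|x\|\le2\sqrt r/q\le\tau$.

\medskip
(b) \emph{Primal run.} Let $\rho=\rho_P^\eps$ and
$E=\eps|A|+(\rho/N)\one\one\T$. If $|\Delta|\le E$, then $A+\Delta$ is
within distance $\rho\sqrt{mn}/N\le\rho/2$ of $\UU_\eps$. So
Proposition~\ref{prop:weights} applies. Since $|a_{ij}|\le1$ we have
$\|z^{i,\pm}\|_1\ge1$. Therefore $(\rho/N)\|w^*\|_1\le2m^2w_i^*$ for all
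$i$, and
\begin{equation}\label{eq:range}
 \max_iw_i^*\big/\min_iw_i^*\le2m^2N/\rho .
\end{equation}

Let $k_1=k_0+\lceil\log_2(N/\rho)\rceil$ and consider a round $k\ge k_1$.
Then $|a_{ij}|+\delta_k\le E_{ij}/\eps$. Put $t_k=\max_iw_i/w_i^*$, and let
$i$ be any row with $w_i/w_i^*\ge t_k/2$. The points
$z^\pm=\mu_kz^{i,\pm}/w_i\in K$ satisfy $\mu_k^{-1}WAz^\pm=\pm e_i$ and
$$
 \|Gz^\pm\|\le\frac{w\T E|z^\pm|}{\eps}
 \le\frac{\mu_kt_k}{\eps w_i}\,2m^2w_i^*\le\frac{4m^2}{q}.
$$
By Lemma~\ref{lem:pi}, $\sigma_i^P\le16m^2\sqrt r/q\le\tau$. Thus all these
rows are marked, and $t_{k+1}\le t_k/2$.

Now $t_{k_1}\le1/\min_iw_i^*$. If round $k$ is reached, some row still has
weight $1$, so $t_k\ge1/\max_iw_i^*$. By \eqref{eq:range},
$2^{k-k_1}\le2m^2N/\rho$. The claim follows because
$1/\rho\le\sqrt m\,C_\eps(A)$.

\emph{Dual run.} Let $y$ attain $\rho=\rho_D^\eps$, and put
$w^*=|y|+(\rho/N)\one$. For $z\in K$ and $A'\in\UU_\eps$ we have
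$y\T A'z\ge\rho\,\ee\T z$. Minimizing over $A'$ gives
$y\T Az\ge\eps|y|\T|A||z|+\rho\,\ee\T z$. Since
$\one\T|A||z|\le\sqrt m\,\|z\|\le N\ee\T z$, we get
\begin{equation}\label{eq:dualcert}
 \eps\,(w^*)\T|A||z|\le y\T Az\quad\text{for all }z\in K.
\end{equation}

In a round $k\ge k_0$ put $t_k=\min_iw_i/w_i^*$, so that $t_k|y|\le w$. Let
$i$ be any row with $w_i/w_i^*\le2t_k$, and put $c_j=w_i|a_{ij}|$. If
$\|Sz\|\le1$, we may average \eqref{eq:dualcert} over the two points
$x\pm z\in K$. This gives
$$
 c\T|z|\le2t_k(w^*)\T|A||z|\le\frac{2t_k}{\eps}\,y\T Ax
 \le\frac2\eps\|WAx\|_1\le\frac{4\mu_k\sqrt{mr}}{\eps}\le\tau .
$$
Hence $\|S^{-1}(\pm c_1,\dots,\pm c_n)\|\le\tau$ for every choice of signs.
The mean of the squares of these norms is
$\sum_jc_j^2h_j^2=(\sigma_i^D)^2$. So row $i$ is marked, and
$t_{k+1}\ge2t_k$.

We have $t_{k_0}\ge1/\max_iw_i^*$, and $t_k\le1/\min_iw_i^*$ if round $k$
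is reached. Thus $2^{k-k_0}\le1+N/\rho$, and we conclude as before.
\end{proof}

\subsection{On the size of $C_\eps(A)$}\label{s:size}

Let $a$ denote the least absolute value of a nonzero entry of $A$.

\begin{lemma}\label{lem:gap}
If $0<\eps<1/2$ and $C_{2\eps}(A)<\infty$, then
$C_\eps(A)\le\theta^{-m}$, where $\theta=\eps a/(7\sqrt m)$.
\end{lemma}

\begin{proof}
Fix $y$ and $A'\in\UU_\eps$. By moving $A'$ within $\UU_{2\eps}$ we can
change each entry of ${A'}\T y$, independently, by any amount up to the
corresponding entry of $\eps|A|\T|y|$. We use this in both cases below.

\emph{Case $\rho_P^{2\eps}>0$.} Suppose that $\rho_P(A')<\theta^m$ for some
$A'\in\UU_\eps$. Then there is $y$ with $\|y\|_\infty=1$ and
$\dist({A'}\T y,K)\le\sqrt m\,\theta^m$. One of the intervals
$(\theta^k,\theta^{k-1})$, $1\le k\le m$, contains no $|y_i|$. Let
$y'\neq0$ be obtained by setting to zero the entries with
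$|y_i|\le\theta^k$. Put $s={A'}\T y'$ and $t=|A|\T|y'|$. As $\|A'\|\le2$,
we have $\dist(s,K)\le3\sqrt m\,\theta^k$, and so
$\lambda(s)\ge-\eps a\theta^{k-1}$. Every nonzero $t_j$ is at least
$a\theta^{k-1}$, and $t_j=0$ implies $s_j=0$.

If $t_{l0}>0$, adding $\eps t_{l0}$ to $s_{l0}$ puts the block $s_l$ into
its cone. If $t_{l0}=0$, then $s_{l0}=0$ and
$\|\bar s_l\|\le\eps a\theta^{k-1}$, so the block can be moved to $0$. We
obtain $A''\in\UU_{2\eps}$ with ${A''}\T y'\in K$, a contradiction.

\emph{Case $\rho_D^{2\eps}>0$.} Let $y$ attain $\rho_D^{2\eps}$. List its
nonzero entries by decreasing absolute value. Cut the list into groups
wherever an absolute value is less than $\theta$ times the preceding one.
Multiply each group by a positive factor so that the ratio at every cut
becomes $\theta$ and the largest absolute value becomes $1$. The nonzero
entries of the resulting vector $y'$ have absolute value at least
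$\theta^{m-1}$.

Fix a block $l$, with columns $A_l$. For $\eta\in\{\eps,2\eps\}$ let
$\chi_\eta(v)$ be the minimum of $s_{l0}-\|\bar s_l\|$ over $s={A'}\T v$,
$A'\in\UU_\eta$. This function is positively homogeneous and $3$-Lipschitz.
Since $\chi_{2\eps}(y)>0$, there is a first group that meets a nonzero row
of $A_l$. Let $v$ be the restriction of $y$ to that group, and let $\nu$ be
the least absolute value in the group. Earlier groups do not affect
$\chi_\eta$, and the later ones have total norm at most
$\sqrt m\,\theta\nu$. Hence $\chi_{2\eps}(v)>-\frac37\eps a\nu$.

The vector $t=|A_l|\T|v|$ is nonzero, and its nonzero entries are at least
$a\nu$. Its leading entry $t_0$ cannot vanish, because that would give
$\chi_{2\eps}(v)\le-2\eps a\nu$. Therefore
$\chi_\eps(v)\ge\chi_{2\eps}(v)+\eps t_0\ge\frac47\eps a\nu$. Let $\nu'$ be
the value of $\nu$ after rescaling. Adding back the later groups of $y'$,
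we find $\chi_\eps(y')\ge\frac17\eps a\nu'\ge\sqrt m\,\theta^m$. This holds
for every block, and $\|y'\|\le\sqrt m$. So $\rho_D^\eps\ge\theta^m$.
\end{proof}

\section{Finite precision analysis}\label{s:fp}

\subsection{Floating-point arithmetic}

We use the standard model \cite[Chapter~2]{Higham}. When the round-off unit
is $u\in(0,1)$, each of the operations $+,-,\times,/,\sqrt{\ }$ and each
reading of an entry of $A$ returns the exact value times $1+\theta$, for an
arbitrary $|\theta|\le u$. As in \cite{CPR}, the algorithm may change $u$,
and there is no overflow or underflow. Comparisons, counters and stored
powers of two are exact.

Apart from the elementary error bounds for sums and products, we need one
result on least squares \cite[Theorem~20.3]{Higham}. It is essential for us
that its bound holds column by column.

\begin{proposition}\label{prop:QR}
Let $M\in\R^{p\times s}$ have full column rank, and let $psu$ be smaller
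than a universal constant. The solution of $\min_z\|Mz-b\|$ computed by
Householder QR factorization is the exact solution for data $M+\Delta M$,
$b+\Delta b$ such that $\|\Delta b\|=\Oh(psu)\|b\|$ and
$\|\Delta M_j\|=\Oh(psu)\|M_j\|$ for every column $j$.
\end{proposition}

\subsection{The finite precision algorithm}

Forward solutions are defined as in \cite{CP,CPR}.

\begin{definition}
A point $\hat x\succ_K0$ is a \emph{$\gamma$-forward solution} of (P) if
(P) has a solution $\breve x$ with
$\|\hat x-\breve x\|\le\gamma\|\hat x\|$. An algorithm is \emph{reliable} if,
for all inputs and all rounding errors, any answer it gives is correct in
the following sense. A dual answer is a solution of (D). A primal answer is
a $\gamma$-forward solution of (P), and is given only if $\rho_P(A)>0$.
\end{definition}

The last condition says that a primal answer also certifies that $A$ has
full row rank, as the stopping test of \cite{CPR} does; see also
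Remark~\ref{rem:rank}. In the next two statements $\bfc$ is a universal
constant. Their proofs are in Section~\ref{s:proof}.

\begin{theorem}\label{th:main}
There is a reliable finite precision algorithm with input
$A\in\R^{m\times n}$, $\gamma\in(0,1)$ and $\eps\in[0,1)$ that has the
following properties. If $C_\eps(A)<\infty$, it halts after
$$
 \Oh\bigl(\sqrt r\,\log(NC_\eps(A))\bigr)
$$
interior-point iterations of $\Oh(N^3)$ arithmetic operations each. The
round-off unit in these iterations is never smaller than
$$
 u^*=\frac{\max\{\eps,\,1/C(A)\}}{\bfc\,N^{5/2}\,m^3\,r^{9/2}} .
$$
If {\rm(P)} is solvable, they are followed by $\lceil\log_2(1/\gamma)\rceil$
correction steps of $\Oh(mn)$ operations each, with a round-off unit not
smaller than $\gamma u^*$.
\end{theorem}

\begin{theorem}\label{th:opt}
\begin{itemize}
\item[\rm(a)] Suppose that a reliable algorithm halts on a well-posed input
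$A$, whatever the rounding errors, and never uses a round-off unit below
$u$. Then $u\le3\eps^*(A)$.
\item[\rm(b)] There is a reliable algorithm, with input $A$ and $\gamma$
only, that for every well-posed $A$ has the properties in
Theorem~\ref{th:main} with
$$
 u^*=\frac{\eps^*(A)}{\bfc\,N^{5/2}\,m^3\,r^{9/2}}
 \qquad\text{and}\qquad
 \Oh\Bigl(m\sqrt r\,\log\frac{N}{\eps^*(A)}\,
 \log\frac{N}{a\,\eps^*(A)}\Bigr)\ \text{iterations},
$$
where $a$ is the least absolute value of a nonzero entry of $A$.
\end{itemize}
\end{theorem}

\begin{remark}
Using more precision than prescribed does no harm. So on a machine with a
fixed round-off unit $u$, Theorem~\ref{th:main} applies with
$\eps=\bfc N^{5/2}m^3r^{9/2}u/\gamma$, provided this is less than $1$. The
machine then solves every instance with $\eps^*(A)>\eps$, however large
$C(A)$ may be.
\end{remark}

For a sufficiently large universal constant $\bfc_0$ define
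\begin{equation}\label{eq:phi}
 \phi(\mu)=\frac{\bar\mu\,\tau}{\bfc_0\,r\,N^{5/2}} .
\end{equation}
An \emph{iteration} forms $B$ at the stored point $x$, using \eqref{eq:S},
and replaces $x$ by the solution of \eqref{eq:Newton} computed by
Householder QR. Consider two parameter triples whose corresponding components
differ by a factor of at most $2$. A \emph{move} from the first to the
second divides the segment between them into $T$ equal steps and performs
one iteration after each step. It uses $u=\phi(\mu)$, with the $\mu$ of the
second triple.

The primal and the dual run of the following algorithm are executed side by
side, round by round, until one of them halts.

\begin{quote}
{\bf Algorithm FP}$(A,\gamma,(\mu_k))$
\begin{description}
\item[(i)] Set $u:=\phi(1)$, $w:=\one$, $\delta:=\delta_0$, and let $\mu$ be
the least power of two with $\mu\ge20r$. Set $x_{l0}:=\sqrt2/g_{l0}$ and
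$\bar x_l:=0$ for all $l$. Perform moves that halve $\mu$ until $\mu=1$. Set
$k:=0$.
\item[(ii)] Compute the scores at $x$ and mark the rows whose computed score
is at most $2\tau$. Primal scores are obtained by computing the minimizers
$\hat z^i$ of $\|Bz-b_i\|$ with one Householder factorization and evaluating
their residuals.
\item[(iii)] If every row has been marked in some round, go to (v) in the
dual run and to (vi) in the primal run.
\item[(iv)] Update $w$ as in Algorithm IP and move to
$(w,\mu_{k+1},\delta_{k+1})$. Set $k:=k+1$ and go to (ii).
\item[(v)] Compute by Householder QR the minimizer $\hat v$ of
\begin{equation}\label{eq:dualLS}
 \|\mu^{-1}S^{-1}A\T Wv-\sqrt2\,\ee\|^2+\zeta^2\|v\|^2 .
\end{equation}
{\tt HALT} and {\tt return} $y=-W\hat v$.
\item[(vi)] Set $u:=\gamma\phi(\mu)$ and $Z:=[\hat z^1\cdots\hat z^m]$.
Repeat $x:=x-Z(\mu^{-1}WAx)$ a total of $\lceil\log_2(1/\gamma)\rceil$
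times. {\tt HALT} and {\tt return} $x$.
\end{description}
\end{quote}

In what follows the constants in $\Oh(\cdot)$ are universal and do not
depend on $\bfc_0$. If $u\le\phi(\mu)$, then
$N^2\kappa u\le36\tau/\bfc_0$. We choose $\bfc_0$ so large that each of the
finitely many terms of the form $\Oh(N^2\kappa u)$ below is at most
$\tau/2$. Note also that $\tau\sqrt r\le1/2160$.

\subsection{Finite-precision analysis of the Newton step and the scores}

\begin{lemma}\label{lem:LS}
Let $u\le\phi(\mu)$, and let $M$ have at most $2N$ rows and $N$ columns.
Suppose that positive numbers $c_j\ge\|M_j\|$ satisfy
$\sum_jc_j|z_j|\le\kappa\|Mz\|$ for all $z$. Suppose also that $M_j$ is known
with error $\Oh(Nu)c_j$ and $b$ with error $\Oh(Nu)\|b\|$. Then the exact
minimizer $z$ of $\|Mz-b\|$ and the computed minimizer $\hat z$ satisfy
$\|M(\hat z-z)\|=\Oh(N^2\kappa u)\|b\|$.
\end{lemma}

\begin{proof}
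By the hypothesis on the $c_j$, the stored matrix has full column rank. By
Proposition~\ref{prop:QR}, $\hat z$ is the exact minimizer for data
$\tilde M=M+\Delta$ and $\tilde b$, where $\|\Delta_j\|=\Oh(N^2u)c_j$. So
there is $\eta=\Oh(N^2\kappa u)\le1/2$ such that
$\|\tilde b-b\|\le\eta\|b\|$ and $\|\Delta v\|\le\eta\|Mv\|$ for all $v$.

Put $v=\hat z-z$. Both $\|Mz\|$ and $\|b-Mz\|$ are at most $\|b\|$. The normal
equations of the two problems give
\begin{align*}
 \|\tilde Mv\|^2=\ip{\tilde Mv}{\tilde b-\tilde Mz}
 &=\ip{\Delta v}{b-Mz}+\ip{\tilde Mv}{\tilde b-b-\Delta z}\\
 &\le\eta\|Mv\|\,\|b\|+2\eta\|\tilde Mv\|\,\|b\|.
\end{align*}
Since $\|Mv\|\le2\|\tilde Mv\|$, we get $\|Mv\|\le8\eta\|b\|$.
\end{proof}

The only cancellation in forming $B$ occurs in the numbers $d_l$. We account
for it by moving $x$ slightly.

\begin{lemma}\label{lem:step}
Let the stored point $x$ lie in $\NN_{1/7}$, and let $u\le\phi(\mu)$. There is
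$\tilde x\in\NN_{1/5}$ with $\|x-\tilde x\|_{\tilde x}\le1/100$ for which the
following hold.
\begin{itemize}
\item[\rm(a)] The computed entries of $B$ and $S^{-1}$ equal those of
$B(\tilde x)$ and $S(\tilde x)^{-1}$ up to relative errors $\Oh(Nu)$.
\item[\rm(b)] An iteration produces a point of $\NN_{1/10}$.
\item[\rm(c)] Let $\sigma_i$ be the scores at $\tilde x$. Step {\rm(ii)} marks
all rows with $\sigma_i\le\tau$ and no row with $\sigma_i>3\tau$. In the primal
run, $\|B(\tilde x)\hat z^i-b_i\|\le\sigma_i+\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
The computed value of $x_{l0}^2-\|\bar x_l\|^2$ is
$d_l^2+\Oh(Nu)x_{l0}^2$, which is positive by Lemma~\ref{lem:basic}(c). Let
$\hat d_l$ be its computed square root. Define $\tilde x$ by replacing each
$x_{l0}$ with
$$
 \tilde x_{l0}=(\hat d_l^{\,2}+\|\bar x_l\|^2)^{1/2}=x_{l0}(1+\Oh(Nu)).
$$
By Lemma~\ref{lem:basic},
$\|\tilde x-x\|_x\le\Oh(Nu)\kappa\|B(x)x\|\le1/100$. Hence
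$\tilde x\in\NN_{1/5}$ by Lemma~\ref{lem:central}(a). The same estimate at
$\tilde x$ gives $\|x-\tilde x\|_{\tilde x}\le1/100$.

The number $\hat d_l$ is the exact value of $d_l$ at $\tilde x$. The remaining
operations in forming \eqref{eq:S} and $R$ are products, quotients, square
roots and sums of nonnegative terms. This proves (a), including the errors made
in reading $A$ and in evaluating the parameters.

By Lemma~\ref{lem:basic}(c), Lemma~\ref{lem:LS} applies to $M=B=B(\tilde x)$
with $c_j=\|B_j\|$. For $b=b_0$ it shows that the computed point is within
$\frac\tau2\sqrt{8r}\le1/100$ of $\tilde x^+$ in the norm
$\|\cdot\|_{\tilde x}$. So (b) follows from Lemma~\ref{lem:central}(b).

For $b=b_i$ it gives $\|B\hat z^i-b_i\|=\sigma_i^P+\Oh(N^2\kappa u)$ and
$\|B\hat z^i\|\le2$. Evaluating the residual adds an error of
$\Oh(Nu)(1+\sum_j\|B_j\|\,|\hat z^i_j|)=\Oh(N\kappa u)$. Thus primal scores are
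computed with absolute error at most $\tau/2$. Dual scores are computed with
relative error $\Oh(Nu)$, by (a). This proves (c).
\end{proof}

\subsection{Finite-precision analysis of the output}

In this subsection $x\in\NN_{1/7}$ is the stored point, $\mu\le1$, and
$\tilde x$ is the point of Lemma~\ref{lem:step}. The symbols $S$, $B$, $h_j$
and $\sigma_i$ refer to $\tilde x$.

\begin{lemma}[Dual termination]\label{lem:dual}
If $\delta=0$ and $\sigma_i^D\le\zeta/\sqrt m$ for all $i$, then step
{\rm(v)} returns a solution of {\rm(D)}.
\end{lemma}

\begin{proof}
Write \eqref{eq:dualLS} as $\|Mv-b\|^2$, with $b=(\sqrt2\,\ee,0)$. We first
bound its minimum. By hypothesis
$\|GS^{-1}\|_F^2=\sum_i(\sigma_i^D)^2\le\zeta^2$, and \eqref{eq:Newton} gives
$\|B\tilde x^+\|\le\|b_0\|\le3\sqrt r$. Put $v=\mu^{-1}WA\tilde x^+$. The
equation $B\T B\tilde x^+=2S^2\tilde x$ can be rewritten as
$$
 \mu^{-1}S^{-1}A\T Wv-\sqrt2\,\ee
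 =S(\tilde x-\tilde x^+)-S^{-1}G^2\tilde x^+ .
$$
The right side has norm at most $\frac15+3\zeta\sqrt r=\frac3{10}$, and
$\zeta\|v\|\le\frac1{10}$. Hence $\min_v\|Mv-b\|\le\frac25$.

Put $c_i=\zeta+\mu^{-1}w_i\sum_j|a_{ij}|h_j$. Then $\|M_i\|\le c_i$, and by
Lemma~\ref{lem:step}(a) the column $M_i$ is computed with error $\Oh(Nu)c_i$.
Moreover $c_i\le\zeta+\mu^{-1}\sqrt n\,\sigma_i^D$, so
$$
 \sum_ic_i|v_i|\le\bigl(\sqrt m+\sqrt n/\mu\bigr)\zeta\|v\|\le\kappa\|Mv\|
 \quad\text{for all }v.
$$
Lemma~\ref{lem:LS} therefore applies. The rounding in the product $W\hat v$
amounts to a relative change $\Oh(u)$ in the entries of $\hat v$, which changes
$M\hat v$ by $\Oh(\kappa u)\|M\hat v\|$. Altogether the returned vector
satisfies $\|-\mu^{-1}S^{-1}A\T y-\sqrt2\,\ee\|\le\frac12$. Hence
$-S^{-1}A\T y\succ_K0$, and $A\T y\prec_K0$.
\end{proof}

\begin{lemma}[Primal termination]\label{lem:primal}
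If $\sigma_i^P\le\zeta/\sqrt m$ for all $i$, then $\rho_P(A)>0$ and step
{\rm(vi)} returns a $\gamma$-forward solution of {\rm(P)}.
\end{lemma}

\begin{proof}
Let $\hat A=\mu^{-1}WA$. By Lemma~\ref{lem:step}(c),
$\|BZ-[b_1\cdots b_m]\|_F\le\zeta+\sqrt m\,\tau\le1/(29\sqrt r)$. Thus
\begin{equation}\label{eq:Z}
 \|\hat AZ-I\|\le\frac1{29},\qquad \|SZ\|\le\frac1{29\sqrt r},\qquad
 \|BZ\|\le\frac{30}{29}.
\end{equation}
In particular $A$ has full row rank.

Write the computed iterates as $x^0=x$ and $x^{t+1}=x^t-Z\hat Ax^t+v^t$. The
error $v^t$ has three sources, which we bound with Lemma~\ref{lem:basic}(c).
\begin{itemize}
\item The computed value $p$ of $\hat Ax^t$ has an error of norm
$\Oh(Nu)\sum_j\|B_j\||x_j^t|=\Oh(N\kappa u)\|Bx^t\|$. Multiplication by $BZ$
preserves this order, and $\|p\|\le2\|Bx^t\|$.
\item The product $Zp$ has entrywise error $\Oh(Nu)|Z||p|$. The image of this
error under $B$ has norm
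$\Oh(N\kappa u)\sum_i|p_i|\,\|B\hat z^i\|=\Oh(N^2\kappa u)\|Bx^t\|$.
\item The subtraction contributes $\Oh(\kappa u)\|Bx^t\|$.
\end{itemize}
Since now $u=\gamma\phi(\mu)$, we get $\|Bv^t\|\le\frac12\gamma\tau\|Bx^t\|$.
This is at most $\gamma/200$ if $\|Bx^t\|\le6\sqrt r$, as is the case for $t=0$.

Let $t\le\lceil\log_2(1/\gamma)\rceil$, so that $t\gamma\le1$. Assume
inductively that $\|Bx^s\|\le6\sqrt r$ for $s<t$. We have
$\|\hat Ax^0\|\le2.01\sqrt r$ and
$\|\hat Ax^{s+1}\|\le\|\hat Ax^s\|/29+\gamma/200$. Hence
$$
 \|\hat Ax^s\|\le\frac{2.01\sqrt r}{29^s}+\frac\gamma{190}\quad(s\le t),
 \qquad \sum_{s<t}\|\hat Ax^s\|\le2.1\sqrt r .
$$
By \eqref{eq:Z}, $\|B(x^t-\tilde x)\|\le3\sqrt r$, which completes the
induction. Also
$$
 \|S(x^t-\tilde x)\|\le\frac1{100}+\frac{2.1}{29}+\frac1{200}\le\frac1{10}.
$$

The last iterate $\hat x$ satisfies $\|\hat A\hat x\|\le2.1\sqrt r\,\gamma$. Put
$\breve x=\hat x-Z(\hat AZ)^{-1}\hat A\hat x$. Then $A\breve x=0$, and
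\eqref{eq:Z} gives $\|S(\hat x-\breve x)\|\le2.1\gamma/28\le\gamma/10$. By (S1)
both $\hat x$ and $\breve x$ are interior to $K$, so $\rho_P(A)>0$. By (S3),
$\|\hat x-\breve x\|\le\gamma\|\tilde x\|/10$ and
$\|\hat x\|\ge\frac9{10}\|\tilde x\|$.
\end{proof}

\section{Proof of the main results}\label{s:proof}

We first check that Algorithm FP implements Algorithm IP.

\begin{lemma}\label{lem:sim}
For every input and every schedule, each run of Algorithm FP produces the marks
and weights of a run of Algorithm IP, and Algorithm FP is reliable. Up to round
$k$ it performs $\Oh(\sqrt r\,(k+\log2r))$ iterations, with round-off unit at
least $\phi(\mu_k)$.
\end{lemma}

\begin{proof}
In both runs $g_{l0}>0$ for all $l$. The exact starting point $x^\circ$ of step
(i) satisfies $\nabla f(x^\circ)+G^2x^\circ=0$ and
$\|Ax^\circ\|\le\sqrt2\,r$. Therefore
$$
 |\nabla F(x^\circ)\T z|=\mu^{-2}|\ip{Ax^\circ}{Az}|
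 \le\frac{\sqrt2}{20}\|z\|_{x^\circ}.
$$
Its entries are computed with relative error $\Oh(Nu)$. By
Lemma~\ref{lem:basic} the error has local norm at most $1/100$. So the stored
point lies in $\NN_{1/10}$, by Lemma~\ref{lem:central}(a).

One step of a move changes each parameter by a factor between $(1+1/T)^{-1}$
and $1+1/T$. By Lemma~\ref{lem:central}(c) the stored point then lies in
$\NN_{1/7}$, and by Lemma~\ref{lem:step}(b) the iteration returns it to
$\NN_{1/10}$. By induction, the stored point is in $\NN_{1/10}$ whenever step
(ii) begins. Lemma~\ref{lem:step}(c) shows that the marks are admissible in
Algorithm IP for the point $\tilde x\in\NN_{1/5}$.

Reliability now follows from Lemmas~\ref{lem:persist}, \ref{lem:dual}
and~\ref{lem:primal}. Step (i) consists of $\Oh(\log2r)$ moves, and each further
round adds one.
\end{proof}

An iteration, step (ii) and step (v) each take $\Oh(N^3)$ operations, and a
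correction step takes $\Oh(mn)$. Since $1/\tau=2160\,m^{1/2}r^{3/2}$ and
$q=\Oh(m^{5/2}r^2)$, formula \eqref{eq:phi} gives a universal $\bfc$ with
\begin{equation}\label{eq:final}
 \phi\Bigl(\frac{t}{4q}\Bigr)\ge\frac{t}{\bfc\,N^{5/2}m^3r^{9/2}}
 \qquad(0<t\le1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Run Algorithm FP with the schedule that halves $\mu_k$ as long as
$\mu_k>\eps/q$ and keeps it fixed afterwards. Assume $C_\eps(A)<\infty$, and
recall that $C(A)\le\sqrt2\,C_\eps(A)$.

Suppose first that $\eps\le1/C(A)$. Then $\mu_k$ is halved in every round until
$\mu_k\le1/(qC(A))$. By Lemma~\ref{lem:progress}(a) the algorithm halts in that
round at the latest, that is, after $\Oh(\log(NC(A)))$ rounds.

Suppose now that $\eps>1/C(A)$. Then $\mu_{k_0}\le\eps/q$ for some
$k_0=\Oh(\log(NC(A)))$. By Lemma~\ref{lem:progress}(b) the algorithm halts after
$\Oh(\log(NC_\eps(A)))$ rounds.

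In both cases every $\mu_k$ that is used is at least
$\max\{\eps,1/C(A)\}/(2q)$. The theorem follows from Lemma~\ref{lem:sim} and
\eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
(a) Consider an execution on $A$ in which all entries are read without error.
Let $\eps=u/3$, $A'\in\UU_\eps$ and $A''=A'/\|A'\|_F$. Then
$a_{ij}=a''_{ij}(1+\theta_{ij})$ with
$|\theta_{ij}|\le2\eps/(1-\eps)\le u$. So the same execution can occur on input
$A''$. By reliability its answer is correct for $A''$, and hence for $A'$.

Thus either $\rho_P(A')>0$ for all $A'\in\UU_\eps$, or one vector $y$ solves (D)
for all $A'\in\UU_\eps$. As $\UU_\eps$ is compact, $C_\eps(A)<\infty$. Hence
$u/3\le\eps^*(A)$.

(b) Run Algorithm FP with the schedule that keeps the value $2^{-s}$ for $L_s$
rounds, for $s=0,1,2,\dots$. Here $L_s$ is any integer within a factor $2$ of
$\bfc_1m\log(2^sN/a)$, and $\bfc_1$ is a universal constant.

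Let $s$ be the least integer with $\eps:=q2^{-s}<\eps^*(A)/2$. Then $s\ge1$ and
$2^{-s}\ge\eps^*(A)/(4q)$. Since $C_{2\eps}(A)<\infty$ and $\eps\ge2^{-s}$,
Lemma~\ref{lem:gap} gives $\log(NC_\eps(A))=\Oh(m\log(2^sN/a))$. If $\bfc_1$ is
large enough, Lemma~\ref{lem:progress}(b) shows that the algorithm halts before
the schedule drops below $2^{-s}$.

The number of rounds is then at most
$L_0+\dots+L_s=\Oh(sm\log(2^sN/a))$, where $s=\Oh(\log(N/\eps^*(A)))$.
Lemma~\ref{lem:sim} and \eqref{eq:final} complete the proof.
\end{proof}

\begin{remark}\label{rem:rank}
Suppose that every row of $A$ has a nonzero entry in some leading column. Then
Theorem~\ref{th:opt}(a) remains true if a primal answer only has to certify that
(P) is solvable. Indeed, the proof then shows that (P) is solvable throughout
$\UU_{u/3}$. Let $\eps<u/3$, and suppose that ${A'}\T y=0$ for some
$A'\in\UU_\eps$ and $y\ne0$. A small change of one entry in a leading column
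turns ${A'}\T y$ into a nonzero element of $K$, which makes (P) unsolvable. So
all matrices in $\UU_\eps$ have full row rank, and $C_\eps(A)<\infty$.
\end{remark}

\section*{List of main symbols}

\begin{tabular}{ll}
$N$, $\rho_P$, $\rho_D$, $C(A)$, $\UU_\eps$, $\lambda$, $C_\eps(A)$,
$\eps^*(A)$, $\ee$ & Section~\ref{s:intro}\\
$S$, $d_l$, $w$, $\mu$, $\delta$, $G$, $R$, $B$, $F$, $x^+$, $\NN_\beta$
 & Section~\ref{s:ipm}\\
$b_i$, $h_j$, $\sigma_i^P$, $\sigma_i^D$, $\zeta$, $\tau$, $q$, $T$
 & Section~\ref{s:ipm}\\
$\bar\mu$, $\kappa$, $\pi_i$ & \S\ref{s:basic}\\
$a$ & \S\ref{s:size}\\
$u$, $\phi$, $\tilde x$, $Z$ & Section~\ref{s:fp}
\end{tabular}

\end{document}
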